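# The Bias of Actor–Critic Vanishes under Constant Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale stochastic approximation (TTSA) with constant step-sizes has a bias that persists over time. The existing theory describes this bias around a finite, strongly stable equilibrium. It therefore leaves out softmax actor–critic, one of the algorithms that motivate it. We study the on-policy one-step actor–critic on a single trajectory of an ergodic discounted MDP, with a tabular softmax actor and a tabular or linear critic. The step-sizes, $\alpha$ for the critic and $\beta$ for the actor, are both constant. We prove that when $\alpha$ and the critic's approximation error are below a threshold, the value of the policy converges almost surely to the optimal value, although the critic stays noisy and biased. No separation of time-scales is needed. If $\beta$ is also below a threshold, independent of $\alpha$, the expected regret is $O(\log n)$. If moreover the optimal policy is unique, the bias and the mean-squared error of the $k$-th policy are $\Theta(1/k)$ and $\Theta(1/k^2)$. The threshold on $\alpha$ is necessary: above it, the critic's bias can drive the actor to a wrong policy with probability one, however small $\beta$ is.

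## 1 Introduction

Actor–critic methods are a central example of two-time-scale stochastic approximation [3, 4]. Consider a Markov decision process (MDP) with $S$ states, $K\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. A critic $x_k$ and an actor $y_k$ define a value estimate and a policy,
$$V_k(s)=\phi(s)^\top x_k,\qquad \pi_k(a|s)=\frac{e^{y_k(s,a)}}{\sum_b e^{y_k(s,b)}} .$$
In state $s_k$, the agent draws $a_k\sim\pi_k(\cdot|s_k)$ and observes a reward $R_k$ and the next state $s_{k+1}$. The one-step actor–critic [2, Chapter 13], run along one continuing trajectory, is
$$
\begin{aligned}
\delta_k&=R_k+\gamma V_k(s_{k+1})-V_k(s_k),\\
x_{k+1}&=\Pi_{\mathcal X}\big(x_k+\alpha\,\delta_k\,\phi(s_k)\big),\\
y_{k+1}(s,a)&=y_k(s,a)+\beta\,\delta_k\,\mathbf 1\{s_k=s\}\big(\mathbf 1\{a_k=a\}-\pi_k(a|s)\big).
\end{aligned}\tag{1}
$$
Here $\Pi_{\mathcal X}$ is the Euclidean projection onto a set $\mathcal X$. It never acts when the critic is tabular. The actor has no projection, no regularization and no added exploration.

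Recursion (1) is a nonlinear TTSA whose noise is a Markov chain controlled by the iterates. With reinforcement learning as a motivation, Lamouri, Baudry and Gast [1] studied such recursions under constant step-sizes. They bound the long-run bias and mean-squared error (MSE) by $O(\alpha+\beta^2/\alpha^2)$, and show that an error of order $\alpha$ can persist in the slow iterate. They assume bounded iterates and a strongly monotone slow drift, and they list unconstrained algorithms as an open direction.

Both assumptions fail for (1). The optimum is at infinity, and the actor's drift vanishes at every deterministic policy. The critic does not converge, so it keeps making errors of order one at rare times. This leaves the question that matters for reinforcement learning: does the bias of constant step-sizes prevent the algorithm from learning an optimal policy?

Let $V^*$ and $Q^*$ be the optimal value functions. We measure the total probability of the suboptimal actions and the regret,
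$$\mathrm{Err}_k\triangleq\sum_{(s,a):\,Q^*(s,a)<V^*(s)}\pi_k(a|s),\qquad \mathrm{Reg}_n\triangleq\sum_{k<n}\big(V^*(s_k)-Q^*(s_k,a_k)\big).$$
When the optimal policy $\pi^*$ is unique, we also use
$$\mathrm{Bias}_k\triangleq\mathbb E[\pi_k]-\pi^*,\qquad \mathrm{MSE}_k\triangleq\mathbb E\|\pi_k-\pi^*\|_1^2 .$$

**Contributions.** Theorem 1 shows that the policy has no error floor. If $\alpha$ and the critic's approximation error are small, then $\mathrm{Err}_k\to0$ and $\mathrm{Reg}_n=O(\log n)$ almost surely. The ratio $\beta/\alpha$ may be arbitrarily large, and actions may be tied. Theorem 2 shows that no value of $\alpha$ works for all MDPs, even when $\beta$ is arbitrarily small.

Theorem 3 gives finite-time bounds for small $\beta$. The expected regret is at most $(2SK/\beta)\log n$ plus a constant. With a unique optimal policy, the bias has exact order $1/k$ and the MSE has exact order $1/k^2$. To our knowledge, exact optimality and logarithmic regret were not known for actor–critic with two constant step-sizes.

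**Outline.** Section 2 reviews earlier work and Section 3 gives the assumptions. Sections 4 and 5 state the almost sure and the finite-time results, each with a proof overview and a discussion. Section 6 explains the role of the bias on two examples. Complete proofs are in the appendices.

## 2 Related Work

**Constant step-size SA and TTSA.** The stationary bias of constant-step stochastic approximation (SA) was expanded for stochastic gradient descent in [5], for linear Markovian SA in [6], and for nonlinear SA with controlled Markov noise in [7]. With two time-scales, [8] treats the linear case and [1] bounds the bias in the nonlinear case. A first-order expansion for nonlinear TTSA with exogenous noise followed in [9]. In all these works the equilibrium is finite and exponentially stable, and the bias persists.

**Actor–critic.** The classical convergence proofs use vanishing step-sizes whose ratio tends to zero [3, 4]. Global convergence of an ODE limit, with a decaying exploration rate, is proved in [10]. Kumar et al. [11] obtain the global rate $O(k^{-1/3})$ with decaying step-sizes, independent samples and an exploration assumption. They suggest that a constant critic step-size might be possible. Sample complexity of order $\epsilon^{-2}$, up to logarithms, has since been reached with momentum [12] and with off-policy data [13]. For a regularized objective, [14] obtains $\tilde O(1/\epsilon)$ with batches of off-policy data. These results do not cover (1) with fixed step-sizes.

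**Softmax policy gradient.** With exact gradients, the method converges to the optimum [15] at rate $1/k$ [16], although it can take exponential time [17]. With sampled gradients and any constant step-size, it converges almost surely in bandits [18] and in finite-horizon MDPs [19]. Its expected regret in bandits is studied in [20, 21]. These stochastic analyses rely on unbiased gradient estimates, which a bootstrapping critic does not provide.

We borrow three ideas. That the softmax update explores by itself, and that the accumulated drift of a logit dominates its accumulated noise, comes from [18, 19]. The pathwise inequality in Lemma 2 is of the kind used by Schapire and Warmuth [22]. Combining attainability with lock-in is classical in SA [23]. The new steps are the treatment of a critic that never converges (Lemma 3), estimates that are uniform over all initial logits and allow ties (Lemmas 1 and 4), and a change of measure that replaces time-scale separation (Lemma 5).

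## 3 Assumptions

Given the past and $(s_k,a_k)=(s,a)$, the pair $(R_k,s_{k+1})$ has a law that depends only on $(s,a)$. We write $r(s,a)$ for the mean reward and $P(\cdot|s,a)$ for the law of the next state. Our first assumption is that the MDP is ergodic.

**A.1.** *Every deterministic stationary policy induces an irreducible Markov chain.*

This holds, for instance, if every transition restarts with positive probability from a distribution of full support. Periodic chains are allowed. Nothing is assumed about how often the algorithm tries each action.

The second assumption fixes a scale for the critic and for $\beta$. Let $\Phi$ be the matrix with rows $\phi(s)^\top$.

**A.2.** *The set $\mathcal X$ is convex and compact, and $x_0\in\mathcal X$. For some $B\ge1$, we have $\|x\|\le B$ on $\mathcal X$, $\|\phi(s)\|\le B$ and $\Phi^\top\Phi\succeq B^{-1}I$. The step-sizes satisfy $0<\alpha\le1$ and $0<\beta\le B$.*

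The number $B$ can be as large as we wish. With $V^\pi$ the value of a stationary policy $\pi$, the approximation error of the critic is
$$\varepsilon_{\rm app}\triangleq\sup_\pi\min_{x\in\mathcal X}\|\Phi x-V^\pi\|_\infty .$$
Put $H=1/(1-\gamma)$. The *tabular critic* is the case $\Phi=I$ and $\mathcal X=[0,H]^S$. It has $\varepsilon_{\rm app}=0$. Each of its updates is a convex combination of numbers in $[0,H]$, so the projection can be deleted.

**Notation.** The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ depend only on the MDP and on $B$. Positive constants $\tilde c,\tilde C$ may also depend on $\alpha$ and $\beta$, and in Theorem 3 and its proof on $y_0$. All may change from line to line. We set $D=4K(K+1)$.

## 4 The Almost Sure Analysis of Actor–Critic

### 4.1 Main Result

**Theorem 1.** *Assume A.1–A.2. There is $\varepsilon_0>0$, depending only on the MDP and on $B$, such that the following holds. If $\alpha+\varepsilon_{\rm app}\le\varepsilon_0$, then for every $\beta\in(0,B]$ and every initial condition, almost surely,*
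$$V^{\pi_k}\to V^*,\qquad \mathrm{Err}_k=O(k^{-1/D}),\qquad \mathrm{Reg}_n=O(\log n).$$

*Proof Overview.* Call the value function of a deterministic policy a *level*. There are finitely many levels. A policy is near a level $v$ if it gives little probability to the actions whose advantage under $v$ is nonzero.

Near $v$, the critic is accurate except on events of probability $e^{-c/\alpha}$. The danger is that a rare action is sampled mostly during these events. We exclude this by showing that, over the $O(1/\alpha)$ steps that the critic remembers, action probabilities change only by factors polynomial in $1/\alpha$. Each logit then moves in the direction of its true advantage. So a policy that starts very near $v$ is likely to stay forever if $v=V^*$, and to leave with a higher value otherwise.

Away from the levels, the critic need not track the actor at all. There we use a change of measure. For a bounded time, and with probability bounded below, the actions look as if they were drawn from a fixed good policy. On that event the actor is carried very near a level that is almost as good as its starting policy, or better.

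Alternating the two steps reaches $V^*$ with a probability that is bounded below uniformly in the initial condition. Lévy's zero–one law concludes. See Appendix B.

### 4.2 Discussion and tightness

In [1], an error in the fast iterate moves the equilibrium of the slow one. Here the actor's target is at infinity. A small error in its drift changes how fast the logits diverge, but not the limiting value. For the same reason, a small approximation error leaves no floor.

Theorem 1 says nothing about the mean ODE, and its proof does not need that ODE to converge. It uses the persistence of the noise, which is specific to constant step-sizes.

One might hope to drop the condition on $\alpha$ by slowing down the actor. This is not possible.

**Theorem 2.** *For every $\alpha\in(0,1)$ and $B\ge3$, there is a two-state MDP satisfying A.1 with the following property. With the tabular critic started at $x_0=0$, for every $\beta\in(0,B]$ and every $y_0$, the probability of a strictly suboptimal action tends to one almost surely.*

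The MDP is described in Section 6 and the proof is in Appendix C.

## 5 The Bias Analysis of Actor–Critic

### 5.1 Main result

Almost sure bounds do not control expectations, because rare trajectories could stay very long near a wrong policy. The next theorem shows that these trajectories are negligible when $\beta$ is small.

**Theorem 3.** *Assume A.1–A.2 and $\alpha+\varepsilon_{\rm app}\le\varepsilon_0$. There is $\beta_0>0$, depending only on the MDP and on $B$, such that the following holds for $\beta\le\beta_0$.*

*(i) For all $n\ge2$,*
$$\mathbb E[\mathrm{Reg}_n]\le\frac{2SK}{\beta}\log n+\tilde C,\qquad \sum_{k<n}\mathbb E\|V^*-V^{\pi_k}\|_\infty\le\tilde C\log n .$$

*(ii) If the optimal policy is unique, then for all $k\ge1$,*
$$\frac{\tilde c}{k}\le\|\mathrm{Bias}_k\|_1\le\frac{\tilde C}{k},\qquad \frac{\tilde c}{k^2}\le\mathrm{MSE}_k\le\frac{\tilde C}{k^2},\qquad \mathbb E\|V^*-V^{\pi_k}\|_\infty\le\frac{\tilde C}{k}.$$

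*Proof Overview.* Let $T^*$ be the time after which the policy remains near $V^*$. The main step is a tail bound $\mathbb P(T^*>t)\le\tilde Ct^{-4}$.

A long stay near a level $v$ makes the actions with negative advantage polynomially unlikely. For a polynomially long time afterwards, the policy cannot fall below $v$, and any return to $v$ is short. Long stays are frequent, so another one occurs in that time, and it must be at a higher level. Iterating over the levels loses only powers that depend on the MDP. The failure probabilities have exponents of order $1/\beta$, which absorb this loss. After $T^*$, the rates follow from the drift of the logits. See Appendix D.

### 5.2 Discussion

Both thresholds are independent of the horizon and of the target accuracy. Since $\beta_0$ does not depend on $\alpha$, the theorem covers $\beta\ll\alpha$, $\beta=\alpha$ and $\beta\gg\alpha$. Some bound on $\beta$ is to be expected, since large step-sizes can destroy logarithmic regret already for gradient bandits [20].

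On a fixed MDP with a unique optimal policy, the last iterate is $\epsilon$-optimal in expectation after $O(1/\epsilon)$ transitions. This is an instance-dependent statement. Our constants $\tilde C$ are very large, so it does not replace worst-case bounds such as those of [13]. The lower bound of [17] suggests that polynomial constants should not be expected for this actor.

## 6 Illustrations

The first example is a heuristic for the rate $1/k$. Take one state and two actions with reward gap $d$. Let $z$ be the difference of the logits and $p$ the probability of the better action. The mean increment of $z$ is $2\beta d\,p(1-p)\approx2\beta d\,e^{-z}$, which suggests $1-p\approx1/(2\beta dk)$. Replacing $d$ by a biased value changes only the constant, as long as the sign is preserved.

In the second example the bias does change the sign. There are two states, $0$ and $1$.

- In state $1$, both actions have the same effect. With probability $1/2$ the chain stays and the reward is $0$. Otherwise it moves to state $0$ and the reward is $1$.
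- In state $0$, action $1$ moves to state $1$ with reward $0$. Action $2$ gives reward $\frac\gamma2(\frac12+\frac\alpha4)$ and moves to a uniformly random state.

For small $\gamma$, the value of state $1$ is close to $1/2$, and action $2$ is optimal in state $0$. But when the agent is in state $0$, the latest reward collected in state $1$ was a $1$. At these times the critic's estimate of state $1$ averages about $(1+\alpha)/2$. This bias of $\alpha/2$ makes action $1$ look better. It does not depend on $\beta$.

## 7 Conclusion

With constant step-sizes, the critic of (1) is biased, but below a threshold this bias does not reach the limiting policy. The algorithm learns an optimal policy with logarithmic regret, without separation of time-scales. Above the threshold it can fail with probability one.

Three questions remain open here: whether A.1 can be weakened to communicating MDPs when the step-sizes are constant, whether the last-iterate rate $1/k$ holds with several optimal policies, and what survives when the actor also uses function approximation.

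## Appendix A. Main notations

**Levels.** For a vector $v$, let $A^v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')-v(s)$ and $J(v)=\sum_sv(s)$. The Bellman equation gives
$$V^\pi-v=(I-\gamma P_\pi)^{-1}\sum_a\pi(a|\cdot)A^v(\cdot,a).\tag{2}$$
Let $\mathcal V$ be the set of levels and $m=|\mathcal V|$. For $v\in\mathcal V$, a pair $(s,a)$ is *$v$-bad* if $A^v(s,a)<0$ and *$v$-good* if $A^v(s,a)>0$. Let $b_v(\pi)$ and $g_v(\pi)$ be the sums of $\pi(a|s)$ over the bad and the good pairs. Thus $\mathrm{Err}_k=b_{V^*}(\pi_k)$. The only level with no good pair is $V^*$. The value of a reward-minimizing policy is a level with no bad pair.

Let $\Delta\in(0,1]$ be a lower bound on all nonzero numbers $|A^v(s,a)|$ and $|v(s)-v'(s)|$ with $v,v'\in\mathcal V$. We have $|A^v|\le H$. The inverse in (2) has row sums $H$ and is entrywise at least $I$. Hence
$$-H^2b_v(\pi)\le V^\pi-v\le H^2g_v(\pi),\qquad J(V^\pi)\ge J(v)+\Delta g_v(\pi)-SH^2b_v(\pi).\tag{3}$$

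Put $\kappa=1/(16K)$ and $\epsilon=\Delta/(100K)$. Let $\epsilon'$ be given by Lemma 2 for this $\epsilon$, and define
$$\eta=\min(\epsilon,\epsilon')/H^2,\qquad\mathcal N_v=\{\pi:b_v(\pi)+g_v(\pi)\le\eta\},\qquad\zeta_v=\inf\{k\ge0:\pi_k\notin\mathcal N_v\}.$$
The number $\eta$ does not depend on the step-sizes. A *stay of length $\lambda$* is a run of $\lambda$ consecutive times at which the policy lies in the same $\mathcal N_v$. We set $T^*=\inf\{k:\pi_j\in\mathcal N_{V^*}\text{ for all }j\ge k\}$.

**Increments.** Let $\mathcal F_k$ be the history up to $s_k$, before $a_k$ is drawn. Write
$$y_{k+1}=y_k+\beta Y_k,\qquad q_k(s,a)=\mathbf 1\{s_k=s\}\pi_k(a|s),\qquad\Lambda_n(s,a)=\sum_{k<n}q_k(s,a).$$
The sum $\sum_ay_k(s,a)$ does not depend on $k$. We call this *conservation*. With $M=1+2B^2$, we have $|\delta_k|\le M$ and $|Y_k(s,a)|\le M$. One step therefore changes each $\log\pi_k(a|s)$ by at most $2BM$. Also $\mathbb E[|Y_k(s,a)|\mid\mathcal F_k]\le2Mq_k(s,a)$, so convexity gives, for $p>0$,
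$$\mathbb E\big[e^{p\beta|Y_k(s,a)|}\mid\mathcal F_k\big]\le1+2e^{pBM}q_k(s,a).\tag{4}$$
Adding a constant to $y_0(s,\cdot)$ does not affect the policies or the critic. We thus assume $y_0(s,a)=\log\pi_0(a|s)$.

**Visits.** Let $N_k(s)$ be the number of visits to $s$ before time $k$. There is $\nu\in(0,1]$, depending only on the MDP, such that under any adapted choice of actions
$$\mathbb P(N_k(s)<\nu k)\le\nu^{-1}e^{-\nu k}\qquad\text{for all }k.\tag{5}$$
Indeed, let $U_0=\{s\}$ and $U_{j+1}=U_j\cup\{s':\min_aP(U_j|s',a)>0\}$. If these sets stopped growing before containing all states, a deterministic policy would keep the complement closed, contradicting A.1. So each block of $S$ consecutive times contains a visit to $s$ with conditional probability bounded below. A binomial tail bound gives (5).

Call a random variable $\xi\ge0$ *light* if $\mathbb Ee^{p\xi}\le C_p$ for every $p>0$, where $C_p$ depends only on $p$, the MDP and $B$. Sums and constant multiples of light variables are light. By (5) and a union bound,
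$$\sup_k\log\frac{1+k}{1+N_k(s)}\quad\text{is light.}\tag{6}$$

**Restarting.** The process $(s_k,x_k,y_k)$ is a homogeneous Markov chain, and all estimates in Appendix E are uniform in the initial condition. They therefore hold conditionally after any finite stopping time. We write $\Xi_k$ and $\Psi_k$ for the variables of Lemmas 3 and 4 attached to the trajectory restarted at time $k$. The threshold $\varepsilon_0$ is the smallest of those required in Lemmas 3 and 5.

**Martingale tools** [24]. Besides the Azuma–Hoeffding inequality, we use three facts.

- Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $z$ with probability at most $1/z$.
- Lévy's zero–one law: $\mathbb P(E\mid\mathcal F_k)\to\mathbf 1_E$ almost surely, for $E\in\mathcal F_\infty$.
- The strong law: a square-integrable martingale converges where its predictable quadratic variation stays bounded, and is negligible compared with that variation elsewhere.

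## Appendix B. Proof of Theorem 1: Almost sure optimality

The proof uses Lemmas 3, 4 and 5 of Appendix E. The labels (P), (B) and (G) refer to Lemma 4.

**One round.** Choose $\psi\ge1$ such that $\mathbb P(\Psi\le\psi)\ge1/2$ from every initial condition. Choose $\eta_1>0$ so small that
$$\eta_2\triangleq\psi\eta_1^{1/D}\le\Delta\eta/(4SH^2).$$
Then $\eta_1\le\eta_2\le\eta/4$. Lemma 5, applied with $\eta_1$, gives constants $T$ and $p_0$. It assigns to the initial condition a level $v$ and a time $n\le T$. We say that the round *succeeds* if $b_v(\pi_n)+g_v(\pi_n)\le\eta_1$ and one of the following holds.

- $v=V^*$, and the policy never leaves $\mathcal N_v$ after time $n$.
- $v\ne V^*$, and the policy leaves $\mathcal N_v$ at a finite time, with $b_v\le\eta_2$ at that time. A new round then starts.

Suppose that $b_v(\pi_n)+g_v(\pi_n)\le\eta_1$ and $\Psi_n\le\psi$. By (B), $b_v\le\eta_2$ up to and including the exit time. If $v=V^*$, then $g_v=0$ and there is no exit. If $v\neq V^*$, the exit time is finite by (G). Each round thus succeeds with conditional probability at least $p_0/2$.

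**Successful rounds increase the level.** Let $\pi$ be the policy at the end of a successful round with $v\ne V^*$. Then $g_v(\pi)>\eta-\eta_2$, so (3) gives $J(V^\pi)\ge J(v)+\Delta\eta/2$. By Lemma 5, the level $v'$ of the next round satisfies $g_{v'}(\pi)\le\eta_1$. By (3) again,
$$J(v')\ge J(V^\pi)-SH^2\eta_1\ge J(v)+\Delta\eta/4 .$$
A sequence of successful rounds therefore reaches $V^*$ in at most $m$ rounds. From every initial condition, all rounds succeed with probability at least $p_*\triangleq(p_0/2)^m$.

**Conclusion.** It follows that $\mathbb P(T^*<\infty\mid\mathcal F_k)\ge p_*$ for all $k$. By Lévy's law, $T^*<\infty$ almost surely. Almost surely, all $\Psi_k$ and $\Xi_k$ are finite. Applying (B) from time $T^*$ gives $\mathrm{Err}_k=O(k^{-1/D})$, and (3) gives $V^{\pi_k}\to V^*$.

By (P) and conservation, $|y_n(s,a)|=O(\log n)$. Lemma 3, applied from time $T^*$, then gives $\Lambda_n(s,a)=O(\log n)$ for every suboptimal pair. By the strong law, this pair is played $O(1+\Lambda_n(s,a))$ times before time $n$. Hence $\mathrm{Reg}_n=O(\log n)$. ∎

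We record a consequence for Appendix D. If all rounds succeed, the interval $[0,m(T+\lambda)]$ contains a stay of length $\lambda$. By the Markov property, for every $k$ and every integer $\lambda\ge T$,
$$\mathbb P\big([k,k+\lambda^2]\text{ contains no stay of length }\lambda\big)\le(1-p_*)^{\lfloor\lambda/(2m)\rfloor}.\tag{7}$$

## Appendix C. Proof of Theorem 2: Lower bound

Take the two-state MDP of Section 6, with $\gamma\in(0,1/2]$ to be chosen small in terms of $\alpha$ and $B$. It satisfies A.1. The constants in $O(\cdot)$ below are absolute. For any vector $V$,
$$A^V(0,1)-A^V(0,2)=\tfrac\gamma2\big(V(1)-V(0)-\tfrac12-\tfrac\alpha4\big).\tag{8}$$
We have $V^*(1)=\frac12+O(\gamma)$ and $V^*(0)=O(\gamma)$. So action $1$ is strictly suboptimal in state $0$ when $\gamma$ is small.

The critic stays in $[0,2]^2$ and satisfies $V_k(0)\le3\gamma$. Hence $|\delta_k|\le3\gamma$ when $s_k=0$. Let $u$ start at $0$ and be replaced by $(1-\alpha)u+\alpha R_k$ whenever $s_k=1$. Then $u\in[0,1]$ and $|V_k(1)-u|\le2\gamma$ at all times.

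At the $i$-th visit to state $0$, let $u_i$, $p_i$ and $z_i$ be the values of $u$, $\pi(1|0)$ and $y(0,1)-y(0,2)$. Put $w_i=p_i(1-p_i)$, and let $\mathbb E_i$ be the conditional expectation at that visit.

Before the next visit, a sojourn in state $1$ occurs with probability $(1+p_i)/2$. It has length $\ell\ge1$ with probability $2^{-\ell}$, and then maps $u$ to $\alpha+(1-\alpha)^\ell u$. With $\bar u=(1+\alpha)/2$, this gives
$$\mathbb E_i[u_{i+1}-u_i]=-\frac{\alpha(1+p_i)}{1+\alpha}(u_i-\bar u).$$
The actor satisfies $z_{i+1}-z_i=2\beta\delta(\mathbf 1\{a=1\}-p_i)$, where $\delta$ and $a$ are those of the visit. By (8),
$$\mathbb E_i[z_{i+1}-z_i]=\beta\gamma w_i\big(u_i-\bar u+\tfrac\alpha4+O(\gamma)\big),\qquad\mathbb E_i|z_{i+1}-z_i|\le12\beta\gamma w_i .$$

Let $f(z)=\frac{(1+\alpha)p(1-p)}{\alpha(1+p)}$, where $p=1/(1+e^{-z})$. Both $f$ and $f'$ are $O(1/\alpha)$, and $f(z_i)\mathbb E_i[u_{i+1}-u_i]=-w_i(u_i-\bar u)$. The corrected variable $\hat z_i=z_i+\beta\gamma f(z_i)u_i$ therefore satisfies
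$$\mathbb E_i[\hat z_{i+1}-\hat z_i]=\beta\gamma w_i\big(\tfrac\alpha4+O(B\gamma/\alpha)\big)\ge\beta\gamma\alpha w_i/8$$
for small $\gamma$, uniformly in $\beta\le B$. Its increments are bounded, and their conditional variance is at most a constant times $w_i$.

On the event $\sum_iw_i<\infty$, the sequence $z_i$ converges almost surely to a finite limit. Then $w_i$ is bounded away from zero, a contradiction. So $\sum_iw_i=\infty$ almost surely, and the strong law gives $\hat z_i\to+\infty$. Since $\hat z_i-z_i$ is bounded, $p_i\to1$. ∎

## Appendix D. Proof of Theorem 3: Bias and regret

**The tail of $T^*$.** Let $u$ be a large integer, and put $\lambda_i=u^{(10D^3)^i}$ for $0\le i\le m$. Choose an integer $d$, depending only on $D$ and $m$, such that $m$ iterations of the map
$$k\mapsto k+u^{2D+1}(1+k)^{D^2}+\lambda_m^2,\tag{9}$$
started at $0$, stay below $u^d$ for all $u\ge2$. Let $\mathcal E$ be the event that, for every $k\le u^d$:

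- $\Psi_k\le u$;
- for $1\le i\le m$, the window $[k,k+\lambda_i^2]$ contains a stay of length $\lambda_i$.

By Lemma 4 and (7), $\mathbb P(\mathcal E^c)\le\tilde Cu^{d-c/\beta}$. We show that $T^*\le u^d$ on $\mathcal E$ when $u$ is large.

*Claim.* Suppose that $\mathcal E$ holds, that the image of $k$ under (9) is at most $u^d$, and that $b_v(\pi_k)\le\lambda_i^{-5D^2}$ for some level $v\ne V^*$ and some $i\ge1$. Then there are a time $k'$, at most this image, and a level $v'$ with $J(v')>J(v)$, such that $b_{v'}(\pi_{k'})\le\lambda_{i-1}^{-5D^2}$.

Write $\lambda=\lambda_i$, and let $k_1\ge k$ be the first time outside $\mathcal N_v$. For $u\ge1/\min\pi_0$, (P) from time $0$ gives $g_v(\pi_k)\ge u^{-2}(1+k)^{-D}$. Then (G) gives $k_1\le k+u^{2D+1}(1+k)^{D^2}$. By (B), $b_v(\pi_{k_1})\le u\lambda^{-5D}$. By (P), throughout the window $[k_1,k_1+\lambda^2]$,
$$b_v\le u^2\lambda^{-5D}(1+\lambda^2)^D\le\eta/2 .$$
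This window contains a stay of length $\lambda$ in some $\mathcal N_{v'}$.

Suppose that $v'=v$. Since $\pi_{k_1}\notin\mathcal N_v$, we can extend the stay backwards to a time $k_2>k_1$ with $\pi_{k_2-1}\notin\mathcal N_v$. Then $g_v(\pi_{k_2-1})>\eta/2$, so $g_v(\pi_{k_2})\ge e^{-2BM}\eta/2$. By (G), $\lambda\le Cu$, which is false for large $u$. So $v'\ne v$.

During the stay, (3) gives $v-H^2\eta\le V^\pi\le v'+H^2\eta$. As $2H^2\eta<\Delta$, we get $v'\ge v$ in every coordinate, and so $J(v')>J(v)$. At the last time $k'$ of the stay, (B) gives
$$b_{v'}(\pi_{k'})\le u\lambda^{-1/D}\le\lambda^{-1/(2D)}=\lambda_{i-1}^{-5D^2}.$$
This proves the claim.

Start with $k=0$, $i=m$ and a level that has no bad pair. After at most $m-1$ applications of the claim, we reach a time $k\le u^d$ with $b_{V^*}(\pi_k)\le\lambda_1^{-5D^2}$. From then on, (B) keeps $b_{V^*}$ below $u\lambda_1^{-5D}<\eta$, so the policy never leaves $\mathcal N_{V^*}$.

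Thus $\mathbb P(T^*>u^d)\le\tilde Cu^{d-c/\beta}$, where $c$ is the constant of Lemma 4. Take $\beta_0=c/(5d)$. For $\beta\le\beta_0$ and $t\ge0$,
$$\mathbb P(T^*>t)\le\tilde C(1+t)^{-4},\qquad\mathbb E[\Psi_k^2\mid\mathcal F_k]\le\tilde C.\tag{10}$$

**Regret.** Fix a suboptimal pair with gap $\Delta_{s,a}=V^*(s)-Q^*(s,a)\in[\Delta,H]$. We use $|Y_k|\le M$ before time $T^*$ and Lemma 3 afterwards. For every $n$,
$$\tfrac12\Delta_{s,a}\Lambda_n(s,a)\le\frac{y_0(s,a)-y_n(s,a)}{\beta}+(M+H)T^*+\Xi_{T^*}.$$
By (10), $\mathbb ET^*\le\tilde C$ and $\mathbb E\,\Xi_{T^*}\le\sum_k(\mathbb E\,\Xi_k^2)^{1/2}\,\mathbb P(T^*=k)^{1/2}\le\tilde C$. By (4),
$$\mathbb E[e^{-y_{k+1}(s,a)}\mid\mathcal F_k]\le e^{-y_k(s,a)}+\frac{2e^{BM}}{\sum_be^{y_k(s,b)}}.$$
Conservation bounds the denominator below by a positive constant. Jensen's inequality then gives $\mathbb E[y_0(s,a)-y_n(s,a)]\le\log n+\tilde C$. Since $\mathbb E[\mathrm{Reg}_n]=\sum_{s,a}\Delta_{s,a}\mathbb E\Lambda_n(s,a)$, the first bound in (i) follows.

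Between two visits to $s$, the probability $\pi_k(a|s)$ is at most $e^{2BM}$ times its value at the earlier visit. By (5), the time to the next visit has conditional mean at most $C$. Hence $\sum_{k<n}\mathbb E\pi_k(a|s)\le C(1+\mathbb E\Lambda_n(s,a))$. With (3), this proves the second bound.

**Upper bounds in (ii).** Let $\rho_k=(1+k)\mathrm{Err}_k$, and let $h=\lfloor k/2\rfloor$ for $k\ge1$. On $\{T^*\le h\}$, part (U) of Lemma 4, applied from time $h$, gives $\rho_k\le2\Psi_h\sqrt{\rho_h}$. By (10),
$$\mathbb E\rho_k^2\le4\,\mathbb E[\Psi_h^2\rho_h]+S^2(1+k)^2\,\mathbb P(T^*>h)\le\tilde C\Big(1+\sqrt{\mathbb E\rho_h^2}\Big).$$
By induction, $\sup_k\mathbb E\rho_k^2\le\tilde C$. Now $\mathrm{MSE}_k=4\,\mathbb E[\mathrm{Err}_k^2]$, $\|\mathrm{Bias}_k\|_1=2\,\mathbb E[\mathrm{Err}_k]$ and $\|V^*-V^{\pi_k}\|_\infty\le H^2\mathrm{Err}_k$. The three upper bounds follow.

**Lower bounds in (ii).** Fix a state $s$ with optimal action $a^*$, and let $f_k=1-\pi_k(a^*|s)\le\mathrm{Err}_k$. It changes only when $s_k=s$. In that case $\max_a|Y_k(s,a)|\le M(1-\pi_k(a_k|s))$, so by convexity
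$$f_k/f_{k+1}\le1+e^{2BM}\big(1-\pi_k(a_k|s)\big).$$
The last bracket has conditional mean at most $2f_k$. Therefore $\mathbb E[1/f_k]\le1/f_0+2e^{2BM}k$. Jensen's inequality gives $\mathbb Ef_k\ge\tilde c/k$ and $\mathbb Ef_k^2\ge\tilde c/k^2$. ∎

## Appendix E. Supporting Lemmas

The first lemma does not use the accuracy of the critic. Fix a state $s$, omit it from the notation, and define
$$Z_k=\sum_ae^{y_k(a)},\qquad\tau_n=\sum_{k<n}\frac{\mathbf 1\{s_k=s\}}{Z_k},\qquad L_n=\log(1+\tau_n).$$
Then $Z_0=1$ and $q_k(a)=e^{y_k(a)}(\tau_{k+1}-\tau_k)$.

**Lemma 1.** *There is a light variable $\xi$ such that, for all $n$ and $a$:*

*(a) $\log Z_n\ge-(1-\frac1{2K})L_n-\xi$;*

*(b) $\log(1+n)\le(K+1)L_n+\xi$;*

*(c) $|\log\pi_n(a|s)-\log\pi_0(a|s)|\le4K^2\log(1+n)+\xi$.*

*Proof.* For an integer $j\ge0$, let
$$W_j(a)=\sum_k\beta|Y_k(a)|\,\mathbf 1\{y_k(a)\le-j,\ \tau_{k+1}\le e^j\}.$$
The indicator is $\mathcal F_k$-measurable, and the sum of $q_k(a)$ over the times it selects is at most $1$. So (4) gives $\mathbb Ee^{pW_j(a)}\le\exp(2e^{pBM})$. Put $W_j=BM+\sum_aW_j(a)$. Summing exponential moments over $j$ shows that $\xi_0=\sup_j(W_j-\frac j{2K})$ is light.

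Fix $n$ and take $j=\lceil L_n\rceil$. Before time $n$, every step of a logit that starts at or below $-j$ is counted in $W_j$. A step that crosses this height overshoots it by at most $BM$. Since $y_0(a)\le0$, we get for $k\le n$
$$y_k(a)\ge\min(y_0(a),-j)-W_j\ge y_0(a)-j-W_j .$$
By conservation,
$$|y_k(a)-y_0(a)|\le(K-1)(j+W_j)\le KL_n+K(1+\xi_0),\tag{11}$$
and the same bound holds for $|\log Z_k|$. Since $N_n(s)\le\tau_n\max_{k\le n}Z_k$, part (b) follows from (6).

For (a), choose $a_0$ with $y_0(a_0)\ge-\log K$, and let $F=\{a\ne a_0:y_0(a)\le-j-W_j\}$. Up to time $n$, the logits in $F$ never rise above $-j$. They therefore move by at most $W_j$ in total. With $h=K-|F|$, conservation gives
$$\sum_{a\notin F}y_n(a)\ge-\log K-(h-1)(j+W_j)-W_j .$$
The largest logit is at least the average of these $h$ logits. So $\log Z_n\ge-\log K-(1-\frac1K)j-W_j$. Using $W_j\le\xi_0+\frac j{2K}$ and $j\le L_n+1$ proves (a).

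Finally, (a) implies $\tau_n\le ne^\xi(1+\tau_n)^{1-1/(2K)}$, and hence $L_n\le2K(\log(1+n)+\xi)$. Inserting this in (11) and enlarging $\xi$ proves (c). ∎

The next lemma concerns the critic alone. Its actions need not come from the actor.

**Lemma 2.** *For every $\epsilon>0$ there are $\epsilon',c_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, the MDP and $B$, such that the following holds when $\alpha+\varepsilon_{\rm app}\le\epsilon'$. Let $w$ be the value of a stationary policy, and draw $a_k$ from any $\mathcal F_k$-measurable law $\mu_k$. Let $\zeta$ be a stopping time such that $|\sum_a\mu_k(a)A^w(s_k,a)|\le\epsilon'$ for $k<\zeta$. Then*
$$\mathbb P\big(\|V_k-w\|_\infty>\epsilon,\ k\le\zeta\big)\le e^{-c_\epsilon/\alpha}\qquad\text{for all }k\ge C_\epsilon/\alpha .$$

*Proof.* From time $\zeta$ on, we may draw the actions from the policy whose value is $w$. So we assume $\zeta=\infty$. The constants in $O(\cdot)$ depend only on the MDP and $B$.

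Choose $x^w\in\mathcal X$ with $\|\Phi x^w-w\|_\infty\le\epsilon'$, and let $U_k=\|x_k-x^w\|^2$. By (5), there is a constant $h$ such that any $h$ consecutive times contain, in conditional expectation, at least $H$ visits to each state.

Fix $k$ and put $f=\Phi(x_k-x^w)$. For $k\le i<k+h$ we have $\|x_i-x_k\|=O(\alpha)$. Since the projection is nonexpansive,
$$U_{i+1}-U_i\le2\alpha f(s_i)\delta_i+O(\alpha^2).$$
Moreover, $\mathbb E[\delta_i\mid\mathcal F_i]=\mathbb E[\gamma f(s_{i+1})-f(s_i)\mid\mathcal F_i]+O(\epsilon')$. Along every path, the inequality $2ab\le a^2+b^2$ gives
$$\sum_{i=k}^{k+h-1}2f(s_i)\big(\gamma f(s_{i+1})-f(s_i)\big)\le f(s_{k+h})^2-2(1-\gamma)\sum_{i=k}^{k+h-1}f(s_i)^2 .$$
Given $\mathcal F_k$, the right side has mean at most $-\|f\|^2\le-U_k/B$. Hence
$$\mathbb E[U_{k+h}\mid\mathcal F_k]\le(1-\alpha/B)U_k+O(\alpha\epsilon'),\qquad|U_{k+h}-U_k|=O(\alpha).$$
Unrolling gives $U_k\le4B^2(1-\alpha/B)^{\lfloor k/h\rfloor}+O(\epsilon')+\Sigma_k$. Here $\Sigma_k$ is a sum of martingale differences bounded by $O(\alpha)(1-\alpha/B)^i$, $i\ge0$. By the Azuma–Hoeffding inequality, $\mathbb P(\Sigma_k>z)\le e^{-cz^2/\alpha}$. Since $\|V_k-w\|_\infty\le B\sqrt{U_k}+\epsilon'$, it suffices to take $z$ and $\epsilon'$ small and $C_\epsilon$ large. ∎

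We now show that, near a level, each logit follows its true advantage when time is measured by $\Lambda_n(s,a)$.

**Lemma 3.** *Suppose that $\alpha+\varepsilon_{\rm app}$ is below a threshold depending only on the MDP and $B$. There is a random variable $\Xi\ge0$ with $\mathbb Ee^{c\Xi}\le\tilde C$ such that, for all levels $v$, all pairs $(s,a)$ and all $n\le\zeta_v$,*
$$\big|y_n(s,a)-y_0(s,a)-\beta A^v(s,a)\Lambda_n(s,a)\big|\le\kappa\beta\Delta\,\Lambda_n(s,a)+\beta\,\Xi .$$

*Proof.* It suffices to treat one level and one pair, which we omit from the notation. We have
$$\mathbb E[Y_k\mid\mathcal F_k]=q_k\Big(A^{V_k}(s,a)-\sum_b\pi_k(b|s)A^{V_k}(s,b)\Big).$$
Let $I_k=\mathbf 1\{k<\zeta_v,\ \|V_k-v\|_\infty>\epsilon\}$ and $C_0=2(B^2+H)$. For $k<\zeta_v$, the bracket differs from $A^v(s,a)$ by at most $2\|V_k-v\|_\infty+H\eta\le3\epsilon+C_0I_k$.

*The martingale part.* The martingale $\Sigma_n=\sum_{k<n}(Y_k-\mathbb E[Y_k\mid\mathcal F_k])$ has increments bounded by $2M$, with conditional variance at most $2M^2q_k$. For $\theta=\epsilon/(2M^2)$, the two processes $\exp(\theta(\pm\Sigma_n-\epsilon\Lambda_n))$ are thus supermartingales. By Ville's inequality, $\sup_n(|\Sigma_n|-\epsilon\Lambda_n)$ exceeds $z$ with probability at most $2e^{-\theta z}$.

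Put $\epsilon_1=\epsilon/C_0$. Since $5\epsilon\le\kappa\Delta$, it remains to find $\Xi'$ with $\mathbb Ee^{c\Xi'}\le\tilde C$ and
$$\sum_{k<n}q_kI_k\le\epsilon_1\Lambda_n+\Xi'\qquad\text{for all }n.\tag{12}$$

*Visits at which the critic is wrong.* Let $t_0<t_1<\cdots$ be the visits to $s$. Put $p_i=q_{t_i}$, $\ell=\lceil C_\epsilon/\alpha\rceil$ and $\Gamma_i=p_{i+\ell}I_{t_{i+\ell}}\in[0,1]$. We condition on $\mathcal F_{t_i}$.

The delay $t_{i+\ell}-t_i$ is at least $\ell$. For $k\ge2\ell/\nu$, (5) shows that it is at least $k$ with probability at most $\nu^{-1}e^{-\nu k}$. Lemma 2 applies with $w=v$, because $H\eta\le\epsilon'$. A union bound over the values of the delay gives the first estimate below, and Lemma 1(c) gives the second:
$$\mathbb P(I_{t_{i+\ell}}=1\mid\mathcal F_{t_i})\le C\ell e^{-c\ell},\qquad\mathbb E[(p_{i+\ell}/p_i)^2\mid\mathcal F_{t_i}]\le C\ell^{8K^2}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[\Gamma_i\mid\mathcal F_{t_i}]\le p_ie^{-c_1\ell}$ when $\alpha$ is small, where $c_1>0$ depends only on the MDP and $B$. We also take $\alpha$ small enough that $c_1\ell\epsilon_1\ge1$. By convexity,
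$$\mathbb E[e^{c_1\ell\Gamma_i}\mid\mathcal F_{t_i}]\le1+p_i\le e^{c_1\ell\epsilon_1p_i}.$$

For $0\le j<\ell$, let $\Xi^{(j)}\ge0$ be the supremum of the partial sums of $\Gamma_i-\epsilon_1p_i$ over $i\equiv j\pmod\ell$. Since $\Gamma_i$ is $\mathcal F_{t_{i+\ell}}$-measurable, Ville's inequality gives $\mathbb P(\Xi^{(j)}>z)\le e^{-c_1\ell z}$. By Jensen's inequality,
$$\mathbb E\exp\Big(\frac{c_1}2\sum_j\Xi^{(j)}\Big)\le\frac1\ell\sum_j\mathbb Ee^{c_1\ell\,\Xi^{(j)}/2}\le2 .$$
The first $\ell$ visits contribute at most $\ell$ to the left side of (12). So (12) holds with $\Xi'=\ell+\sum_j\Xi^{(j)}$. ∎

The exponent $c$ in Lemma 3 does not depend on $\alpha$. This is why $\beta_0$ does not either.

**Lemma 4.** *Under the condition of Lemma 3, there is a random variable $\Psi\ge1$ with $\mathbb E\Psi^{c/\beta}\le\tilde C$ such that the following hold.*

*(P) For all $n$ and $(s,a)$, the ratio $\pi_n(a|s)/\pi_0(a|s)$ and its inverse are at most $\Psi(1+n)^D$.*

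*(B) For every level $v$ and all $n\le\zeta_v$, we have $b_v(\pi_n)\le\Psi\big(b_v(\pi_0)/(1+n)\big)^{1/D}$.*

*(G) For every level $v\ne V^*$, we have $\zeta_v\le\Psi\,g_v(\pi_0)^{-D}$.*

*(U) If the optimal policy is unique, then $\mathrm{Err}_n\le\Psi\big(\mathrm{Err}_0/(1+n)\big)^{1/2}$ for all $n\le\zeta_{V^*}$.*

*Proof.* Let $\xi$ be the sum, over all states, of the light variables in (6) and in Lemma 1. We obtain each bound with $\Psi=\tilde Ce^{C(\xi+\beta\Xi)}$. This variable has the required moment, by Lemma 3 and the Cauchy–Schwarz inequality. Part (P) is Lemma 1(c).

We use the following remark twice. Let $0\le G_0\le\dots\le G_n$ and $t,\chi\ge0$, and suppose that real numbers $z_k$ satisfy
$$|z_k-G_k|\le\kappa G_k+\chi\quad(k\le n),\qquad G_n\ge\tfrac{\beta\Delta}2\,t\min_{k\le n}e^{-z_k}.$$
Since $G_n\le\kappa^{-1}e^{\kappa G_n}$, we get $1+t\le\tilde Ce^{(1+2\kappa)G_n+\chi}$. Also $z_n\ge(1-\kappa)G_n-\chi$, and $1-\kappa\ge(1-4\kappa)(1+2\kappa)$. Therefore
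$$e^{-z_n}\le\tilde Ce^{2\chi}(1+t)^{-(1-\frac1{4K})}.\tag{13}$$

*Proof of (B).* Fix a $v$-bad pair and put $p=\pi_0(a|s)$. Let $z_k=y_0(s,a)-y_k(s,a)$ and $G_k=\beta|A^v(s,a)|\Lambda_k(s,a)$. Then $\Lambda_n=\sum_{k<n}pe^{-z_k}(\tau_{k+1}-\tau_k)$. By Lemma 3, the remark applies with $\chi=\beta\Xi$ and $t=p\tau_n$. Using Lemma 1(a) and $1+p\tau_n\ge p(1+\tau_n)$, we get
$$\pi_n(a|s)=\frac{pe^{-z_n}}{Z_n}\le\tilde Ce^{2\beta\Xi+\xi}\,\frac{p\,(1+\tau_n)^{1-\frac1{2K}}}{(p(1+\tau_n))^{1-\frac1{4K}}}=\tilde Ce^{2\beta\Xi+\xi}\Big(\frac p{1+\tau_n}\Big)^{\frac1{4K}} .$$
Now apply Lemma 1(b), use $p^{1/(4K)}\le b_v(\pi_0)^{1/D}$, and sum over the bad pairs.

*Proof of (G).* Choose a $v$-good pair with $p=\pi_0(a|s)\ge g_v(\pi_0)/(SK)$. For $k\le\zeta_v$, Lemma 3 gives $y_k(s,a)-y_0(s,a)\ge\beta\Delta\Lambda_k/2-\beta\Xi$. So for $n\le\zeta_v$,
$$pe^{-\beta\Xi}\tau_n\le\sum_{k<n}(\Lambda_{k+1}-\Lambda_k)e^{-\beta\Delta\Lambda_k/2}\le\tilde C,$$
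because the increments of $\Lambda$ are at most $1$. Lemma 1(b) gives $1+n\le e^\xi(1+\tilde Ce^{\beta\Xi}/p)^{K+1}$, which proves (G).

*Proof of (U).* The case $\zeta_{V^*}=0$ is trivial, so assume $\pi_0\in\mathcal N_{V^*}$. Fix a state $s$ with optimal action $a^*$. Every other action $b$ is $V^*$-bad. Let $z^b_k$ and $G^b_k$ be its sequences from the proof of (B).

For $a\ne a^*$, let $o_k=\pi_k(a|s)/\pi_k(a^*|s)$, so that $o_0\le2\,\mathrm{Err}_0\le1$. By conservation,
$$z_k\triangleq\log(o_0/o_k)=z_k^a+\sum_{b\ne a^*}z_k^b .$$
Put $G_k=G_k^a+\sum_{b\ne a^*}G_k^b$. For $k<\zeta_{V^*}$ we have $\pi_k(a|s)\ge o_k/2$. The remark thus applies with $\chi=K\beta\Xi$ and $t=o_0N_n(s)$. It gives
$$\pi_n(a|s)\le o_n\le\tilde Ce^{2\chi}o_0\big(1+o_0N_n(s)\big)^{-1/2}\le\tilde Ce^{2\chi}\Big(\frac{o_0}{1+N_n(s)}\Big)^{1/2}.$$
Apply (6) and sum over the suboptimal pairs. ∎

The last lemma brings the policy close to a level, from any initial condition and for any ratio $\beta/\alpha$.

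**Lemma 5.** *Suppose that $\alpha+\varepsilon_{\rm app}$ is below a threshold depending only on the MDP and $B$. For every $\eta_1\in(0,1]$ there are $T<\infty$ and $p_0>0$, independent of the initial condition, with the following property. Every initial condition determines a level $v$ and a time $n\le T$ such that*
$$g_v(\pi_0)\le\eta_1,\qquad\mathbb P\big(b_v(\pi_n)+g_v(\pi_n)\le\eta_1\big)\ge p_0 .$$

*Proof. An auxiliary sampling rule.* Let $\mathcal C$ be a set of pairs with at least one action in each state. Let $\sigma$ be a deterministic optimal policy of the MDP restricted to $\mathcal C$, and let $v=V^\sigma$. No pair of $\mathcal C$ is $v$-good.

Put $\omega=\Delta/(4H^2)$. Let $\mu$ be the policy that follows $\sigma$ with probability $1-\omega$, and otherwise picks uniformly an action allowed by $\mathcal C$. By (2), its value $w$ satisfies $\|w-v\|_\infty\le\Delta/4$. Hence $A^w\le-\Delta/2$ on the $v$-bad pairs.

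Let $\mathbb Q$ be the law of recursion (1) when the actions are drawn from $\mu$ instead of $\pi_k$. Since $\sum_b\mu(b|s)A^w(s,b)=0$, every $v$-bad pair of $\mathcal C$ satisfies
$$
\begin{aligned}
\mathbb E_{\mathbb Q}[Y_k(s,a)\mid\mathcal F_k]&=\mathbf 1\{s_k=s\}\Big(\mu(a|s)A^{V_k}(s,a)-\pi_k(a|s)\sum_b\mu(b|s)A^{V_k}(s,b)\Big)\\
&\le-\frac{\omega\Delta}{2K}\mathbf 1\{s_k=s\}+4\|V_k-w\|_\infty .
\end{aligned}
$$
Put $c_2=\nu\omega\Delta/(8K)$, and split $\sum_{k<n}Y_k(s,a)$ into three parts.

- By (5), the first terms on the right sum to at most $-4c_2n$, with probability tending to one.
- By the Azuma–Hoeffding inequality, the martingale part is at most $c_2n$, with probability tending to one.
- Lemma 2 with tolerance $c_2/32$ gives $\mathbb E_{\mathbb Q}\|V_k-w\|_\infty\le c_2/16$ for $k\ge C/\alpha$, provided $\alpha+\varepsilon_{\rm app}$ is small. By Markov's inequality, $4\sum_{k<n}\|V_k-w\|_\infty\le2c_2n$ with probability at least $3/4$ for large $n$.

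So there is $\bar n$, independent of $\mathcal C$ and of the initial condition, such that for $n\ge\bar n$ the event
$$E_n=\{y_n(s,a)\le y_0(s,a)-c_2\beta n\ \text{ for all $v$-bad }(s,a)\in\mathcal C\}$$
has $\mathbb Q(E_n)\ge1/2$.

*The choice of $\mathcal C$.* Set $h_0=\log K$. Given $h_i$, choose an integer $n_i\ge\bar n$ and then $h_{i+1}>h_i$ such that
$$SKe^{h_i+1-c_2\beta n_i}\le\eta_1/2,\qquad SK(1+BMn_i)\,e^{2BMn_i-h_{i+1}}\le\eta_1/2 .$$
There are only $SK$ logits. So for some $i\le SK$, the interval $[-h_{i+1},-h_i)$ contains none of the $y_0(s,a)$. Take the first such $i$, and put $n=n_i$ and $\mathcal C=\{(s,a):y_0(s,a)\ge-h_i\}$. This set has an action in each state, because $h_i\ge\log K$.

Up to time $n$, each pair outside $\mathcal C$ has probability at most $e^{2BMn-h_{i+1}}$. These pairs include all $v$-good pairs, and their total probability is at most $\eta_1/2$. In particular $g_v(\pi_0)\le\eta_1$.

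Under $\mathbb Q$, the pairs outside $\mathcal C$ are never played. Their logits therefore move in total by at most $SK\cdot BMn\,e^{2BMn-h_{i+1}}\le1$. By conservation, each state has a logit at least $-h_i-1$ at time $n$. On $E_n$, each $v$-bad pair of $\mathcal C$ then has probability at most $e^{h_i+1-c_2\beta n}$. Thus
$$\mathbb Q\big(b_v(\pi_n)+g_v(\pi_n)\le\eta_1\big)\ge1/2 .$$

*Back to the algorithm.* Up to time $n$, every pair of $\mathcal C$ has probability at least $\theta_i=e^{-h_i-2BMn_i}$. So $\pi_k(a|s)\ge\theta_i\,\mu(a|s)$ for all pairs, and $\mathbb P(E)\ge\theta_i^{\,n}\,\mathbb Q(E)$ for every $E\in\mathcal F_n$. The lemma holds with $T=\max_{i\le SK}n_i$ and $p_0=\frac12\min_{i\le SK}\theta_i^{\,n_i}$. ∎
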